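\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Skew}{Skew}

\title{On a Short Proof of the Connections Between Embedded and Quotient
Geometries in Fixed-rank Matrix Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo, Li and Zhang compared the embedded geometry of fixed-rank matrices with five quotient geometries. They showed that the Riemannian gradients determine each other at every point, that the spectra of the Riemannian Hessians satisfy explicit sandwich inequalities at stationary points, and hence that first-order stationary points, second-order stationary points and strict saddles correspond. We give a short proof of this theorem for all five geometries, with the same families of metrics and the same constants. The proof computes one object, the adjoint of the differential of the factorization map. This adjoint is the gradient relation itself, and its squared norm is a sum of squares from which the sandwich constants can be read. No formula for a Riemannian Hessian or connection of any of these geometries is needed.
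\end{abstract}

\section{Introduction}\label{sec:intro}

A Riemannian algorithm for a constrained problem is defined only after a geometry has been chosen for the feasible set. Consider the fixed-rank positive semidefinite (PSD) and general matrix problems
\begin{align}
\text{PSD case:}&\quad \min f(X)\ \text{ over }\ \cM_{r+}=\{X\in\bbR^{p\times p}: X=X^\top\succeq 0,\ \rank X=r\},\label{eq:psd}\\
\text{general case:}&\quad \min f(X)\ \text{ over }\ \cM_{r}=\{X\in\bbR^{p_1\times p_2}: \rank X=r\},\label{eq:gen}
\end{align}
where $r\ge1$ and $f$ is twice continuously differentiable. The \emph{embedded geometry} measures tangent vectors in the Frobenius norm. A \emph{quotient geometry} writes $X$ as a product of factors, puts a metric on the factors, and identifies factors with the same product.

Luo, Li and Zhang \cite{LLZ24} determined how this choice affects the landscape of $f$. They treated the factorizations $YY^\top$ and $UBU^\top$ for \eqref{eq:psd}, and $LR^\top$, $UBV^\top$ and $UY^\top$ for \eqref{eq:gen}.

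\begin{theorem}[Informal statement, \cite{LLZ24}]\label{th:informal}
Compare any of these five quotient geometries with the embedded one.
\begin{itemize}
\item They have the same first-order stationary points (FOSPs), second-order stationary points (SOSPs) and strict saddles.
\item At every point, each Riemannian gradient is an explicit linear function of the other. At an FOSP, the $i$-th eigenvalue of the quotient Hessian lies between $\alpha$ and $\beta$ times the $i$-th eigenvalue of the embedded Hessian, for explicit gap coefficients $0<\alpha\le\beta$ that do not depend on $f$.
\end{itemize}
\end{theorem}

We prove the full quantitative statement. Theorems \ref{th:psd} and \ref{th:gen} below contain Theorems 3--7 of \cite{LLZ24}, and Corollaries \ref{cor:psd} and \ref{cor:gen} are its two corollaries.

Let $\cL$ be the differential of the factorization map, restricted to the horizontal space. The proof in \cite{LLZ24} derives the five quotient Hessians from Koszul formulas and matches them with the embedded Hessians at FOSPs. It also parametrizes each horizontal space, constructs $\cL^{-1}$, in three cases through Sylvester equations, and estimates $\|\cL\theta\|$ in these parameters.

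Two observations replace this work. First, at an FOSP the Hessian is the second derivative of the objective along any curve, so the two Hessians can be matched without knowing either. Second, \emph{the map to estimate is $\cL^*$, not $\cL$}. A vector such as $\cL\theta=\theta_LR^\top+L\theta_R^\top$ is a sum whose terms may cancel, so a lower bound for it needs a description of the horizontal space. In contrast, $\cL^*\xi$ has one component for each factor, and its squared norm is a sum of squares. Moreover, $\cL^*$ is the map that sends one gradient to the other. The gradient formulas, which are part of the theorem in any case, therefore give the rest of it.

\subsection{Related Literature}

The tools we use are classical, and several parts of the argument have precedents.

First, the theorem, the map $\cL$, and the plan of comparing spectra through the singular values of $\cL$ come from \cite{LLZ24}. The adjoints below are the gradient formulas of that paper, which are there derived from the chain rule as well but are not used to estimate $\cL$. The eigenvalue comparison is Ostrowski's quantitative law of inertia \cite{Ost59}, \cite[Theorem 4.5.9]{HJ13}, and we include its proof. The quotient structures are developed in \cite{AAM14,BS10,JBAS10,MMBS14}.

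Second, it is standard that the Hessian form at a stationary point does not depend on the metric \cite[Section 5.5]{AMS08}. This is mentioned after Corollary 1 of \cite{LLZ24}, though the proofs there take another route. Levin, Kileel and Boumal \cite[Proposition 2.12]{LKB22} show that submersions preserve stationary points of every order; see also \cite[Chapter 9]{Bou23}. Such results give the first item of Theorem \ref{th:informal}, but not the gap coefficients.

Third, operators of the form $\cL\cL^*$ are familiar for particular metrics. They describe gradient flows of linear networks \cite{ACH18,BRTW22} and the gradient of a preconditioned metric for $LR^\top$ \cite[Proposition 3.1]{DGHG22}. Dewaele and Vannieuwenhoven \cite[Proposition 5.2]{DV23} find the Euclidean singular values of the Jacobian $J$ of a two-factor product from $JJ^\top$. This is our second observation for one factorization without weights.

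Finally, the closest use of such operators for Hessians is by Han, Mishra, Jawanpuria and Gao \cite[Section 3.1]{HMJG21}, who compare extreme eigenvalues at a minimizer for two metrics on positive definite matrices ($r=p$). Zheng, Huang, Vandereycken and Zhang \cite{ZHVZ22} estimate Rayleigh quotients for three metrics on fixed-rank PSD matrices, starting from explicit Hessians. We know of no proof of the whole of Theorem \ref{th:informal} other than the original one. Our contribution is to obtain all of it, including arbitrary weights and non-orthogonal horizontal spaces, from the adjoint alone.

\subsection{Organization of the Paper}

Section \ref{sec:background} recalls the definitions, and Section \ref{sec:procedure} reduces the theorem to a bound on $\cL^*$. Section \ref{sec:geometries} lists the geometries. Sections \ref{sec:psd} and \ref{sec:gen} prove the bound and the main results in the PSD and general cases, and Section \ref{sec:conclusion} concludes. Appendix \ref{app} checks that the quotient geometries are well defined. No result of \cite{LLZ24} is used.

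\subsection{Notation and Preliminaries}

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in nonincreasing order. We write $\Sym(S)=(S+S^\top)/2$, $\Skew(S)=(S-S^\top)/2$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The notation
\[
x\in[\alpha,\beta]\,y
\]
means that $x=ty$ for some $t\in[\alpha,\beta]$. Thus $x$ is sandwiched between $\alpha y$ and $\beta y$, whatever the sign of $y$.

If $C$ has full column rank $r$, put $C^\dagger=(C^\top C)^{-1}C^\top$, $P_C=CC^\dagger$ and $P_C^\perp=I-P_C$. Since $\sigma_r^2(C)P_C\preceq CC^\top\preceq\sigma_1^2(C)P_C$, every matrix $E$ of compatible size satisfies
\begin{equation}\label{eq:basic}
\|EC\|^2\in[\sigma_r^2(C),\sigma_1^2(C)]\,\|EP_C\|^2 .
\end{equation}
If $C$ is square, then $P_C=I$, and transposition gives the same bound for multiplication on the left.

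\section{Riemannian Optimization Under the Two Geometries}\label{sec:background}

Let $f$ be a $C^2$ function on a Riemannian manifold with metric $g$ and Levi-Civita connection $\nabla$. Its gradient is defined by $g(\grad f,\xi)=\mathrm{D}f[\xi]$. Its Hessian is the self-adjoint operator $\Hess f[\xi]=\nabla_\xi\grad f$, with quadratic form $\Hess f[\xi,\xi]=g(\Hess f[\xi],\xi)$. A point is an \emph{FOSP} if the gradient vanishes there. An FOSP is an \emph{SOSP} if the Hessian has no negative eigenvalue, and a \emph{strict saddle} otherwise.

Along a smooth curve $c$ we have $(f\circ c)'=g(\grad f,c')$. Differentiating again gives $(f\circ c)''=\Hess f[c',c']+g(\grad f,\nabla_{c'}c')$. Hence
\begin{equation}\label{eq:curve}
\Hess f(X)[c'(0),c'(0)]=(f\circ c)''(0)\qquad\text{whenever $X=c(0)$ is an FOSP.}
\end{equation}

\subsection{Quotient Manifolds}\label{sec:quotient}

Let $\cM^e$ be a $d$-dimensional embedded submanifold of a matrix space, with the Frobenius metric. Let $\bar\ell:\overline{\cM}\to\cM^e$ be a surjective submersion from a \emph{total space} with metric $\bar g$ and norms $\|\cdot\|_Z$. The \emph{quotient manifold} $\cM^q$ is the set of fibers $[Z]$ of $\bar\ell$, with the smooth structure that makes $Z\mapsto[Z]$ a submersion. Two surjective submersions with the same fibers differ by a diffeomorphism \cite[Theorem 4.31]{Lee13}, so $\ell([Z])=\bar\ell(Z)$ is a diffeomorphism $\cM^q\to\cM^e$. The objective on $\cM^q$ is $h=f\circ\ell$.

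The \emph{vertical space} is $\cV_Z=\ker\mathrm{D}\bar\ell(Z)$. A \emph{horizontal space} $\cH_Z$ is a smoothly varying complement of $\cV_Z$, not necessarily orthogonal to it. Each tangent vector at $[Z]$ has a unique lift in $\cH_Z$. If inner products of lifts do not depend on the representative $Z$, they define the Riemannian metric of $\cM^q$.

We identify tangent vectors with their lifts. Then $\grad h([Z])$ lies in $\cH_Z$, $\Hess h([Z])$ acts on $\cH_Z$, and the differential of $\ell$ is the bijection
\[
\cL=\mathrm{D}\bar\ell(Z)\big|_{\cH_Z}:\ \cH_Z\to T_X\cM^e,\qquad X=\bar\ell(Z).
\]

\section{A First-order Procedure for Establishing Geometric Connections}\label{sec:procedure}

The procedure has two steps, and neither involves $f$.
\begin{itemize}
\item \textbf{Step 1: Find the adjoint.} For $\xi\in T_X\cM^e$, the vector $\eta=\cL^*\xi$ is the unique element of $\cH_Z$ such that
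\begin{equation}\label{eq:adjoint}
\langle\xi,\mathrm{D}\bar\ell(Z)[\theta]\rangle=\bar g_Z(\eta,\theta)\qquad\text{for all }\theta\in\cH_Z .
\end{equation}
When $\cH_Z=\cV_Z^\perp$, it is enough to find a tangent vector $\eta$ for which this identity holds for all tangent $\theta$. Taking $\theta\in\cV_Z$ then shows that $\eta$ is horizontal, so $\cH_Z$ need not be computed.
\item \textbf{Step 2: Bound its norm.} Find $0<\alpha\le\beta$ such that
\begin{equation}\label{eq:gap}
\|\cL^*\xi\|_Z^2\in[\alpha,\beta]\,\|\xi\|^2\qquad\text{for all }\xi\in T_X\cM^e .
\end{equation}
\end{itemize}

\begin{theorem}[Landscape Connections From the Adjoint]\label{th:general}
In the setting of Section \ref{sec:quotient}, suppose \eqref{eq:gap} holds at $Z$.
\begin{itemize}
\item[(a)] $\grad h([Z])=\cL^*\grad f(X)$. In particular, $[Z]$ is an FOSP if and only if $X$ is.
\item[(b)] At an FOSP, $\Hess h([Z])[\theta,\theta]=\Hess f(X)[\cL\theta,\cL\theta]$ for all $\theta\in\cH_Z$.
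\item[(c)] At an FOSP, $\lambda_i(\Hess h([Z]))\in[\alpha,\beta]\,\lambda_i(\Hess f(X))$ for $i=1,\dots,d$. In particular, $[Z]$ is an SOSP, or a strict saddle, if and only if $X$ is.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:general}]
(a) The chain rule gives $\mathrm{D}h([Z])[\theta]=\langle\grad f(X),\cL\theta\rangle=\bar g_Z(\cL^*\grad f(X),\theta)$, and $\cL^*$ is injective.

(b) Take a curve $c$ in $\cM^q$ through $[Z]$ with velocity $\theta$. Then $\ell\circ c$ passes through $X$ with velocity $\cL\theta$. Apply \eqref{eq:curve} to both sides of $h\circ c=f\circ(\ell\circ c)$.

(c) The maps $\cL$ and $\cL^*$ act between $d$-dimensional spaces and have the same singular values, so $\|\cL\theta\|^2\in[\alpha,\beta]\,\|\theta\|_Z^2$. By (b), the Rayleigh quotients $\rho_h$ and $\rho_f$ of the two Hessians satisfy $\rho_h(\theta)\in[\alpha,\beta]\,\rho_f(\cL\theta)$ for $\theta\ne0$. With $\phi_-(x)=\alpha x\wedge\beta x$ and $\phi_+(x)=\alpha x\vee\beta x$, this reads
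\[
\phi_-(\rho_f(\cL\theta))\le\rho_h(\theta)\le\phi_+(\rho_f(\cL\theta)).
\]
Take the minimum over the nonzero $\theta$ in an $i$-dimensional subspace, and then the maximum over such subspaces. Both operations commute with the continuous increasing functions $\phi_\pm$, and $\cL$ is a bijection on $i$-dimensional subspaces. By the Courant--Fischer theorem \cite[Section 4.2]{HJ13}, this max-min of a Rayleigh quotient is $\lambda_i$. Thus
\[
\phi_-(\lambda_i(\Hess f(X)))\le\lambda_i(\Hess h([Z]))\le\phi_+(\lambda_i(\Hess f(X))).
\]
Since $\alpha>0$, corresponding eigenvalues have the same sign.
\end{proof}

\section{Geometries on Fixed-rank Matrices}\label{sec:geometries}

\subsection{Embedded Geometries}

Let $U$ and $V$ be orthonormal bases of the column and row spaces of $X$, with $V=U$ in the PSD case. When a factorization of $X$ has a factor called $U$ or $V$, we use that factor. The sets $\cM_{r+}$ and $\cM_r$ are embedded submanifolds, written $\cM^e_{r+}$ and $\cM^e_r$, of dimensions $d=pr-r(r-1)/2$ and $d=(p_1+p_2-r)r$. The tangent space at $X$ consists of the matrices $\xi$, symmetric in the PSD case, with $P_U^\perp\xi P_V^\perp=0$; see \cite[Chapter 5]{HM94} and \cite[Proposition 2.1]{Van13}.

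For such a $\xi$, put
\[
S=U^\top\xi V,\qquad D_1=P_U^\perp\xi V,\qquad D_2=P_V^\perp\xi^\top U .
\]
Then
\begin{equation}\label{eq:blocks}
\xi=USV^\top+D_1V^\top+UD_2^\top,\qquad \xi V=US+D_1,\qquad \xi^\top U=VS^\top+D_2 ,
\end{equation}
and the terms in each sum are orthogonal. In particular $\|\xi\|^2=\|S\|^2+\|D_1\|^2+\|D_2\|^2$. In the PSD case $S$ is symmetric, and we write $D=D_1=D_2$.

\subsection{Quotient Geometries}

Table \ref{tab} defines the five quotient geometries of \cite{LLZ24}. A point $Z$ of the total space is the tuple of factors. Here $Y,L,R$ have full column rank $r$, the factors $U,V$ have $r$ orthonormal columns, and $B$ is $r\times r$ symmetric positive definite. A tangent vector $\theta$ has one component for each factor. The only constraints are that $U^\top\theta_U$ and $V^\top\theta_V$ are skew-symmetric and that $\theta_B$ is symmetric.

\begin{table}[ht]
\centering\footnotesize
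\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lllll}
\toprule
 & $\bar\ell(Z)$ & Group action & Metric $\|\theta\|_Z^2$ & Horizontal space\\
\midrule
$\cM_{r+}^{q_1}$ & $YY^\top$ & $YO$ & $\|\theta W^{1/2}\|^2$ & $\cV_Z^\perp$\\
$\cM_{r+}^{q_2}$ & $UBU^\top$ & $(UO,O^\top BO)$ & $\|\theta_UW_1^{1/2}\|^2+\|W_2^{1/2}\theta_BW_2^{1/2}\|^2$ & $U^\top\theta_U=0$\\
$\cM_{r}^{q_1}$ & $LR^\top$ & $(LM,RM^{-\top})$ & $\|\theta_LW_1^{1/2}\|^2+\|\theta_RW_2^{1/2}\|^2$ & $\cV_Z^\perp$\\
$\cM_{r}^{q_2}$ & $UBV^\top$ & $(UO,O^\top BO,VO)$ & $\|\theta_U\|^2+\|B^{-1/2}\theta_BB^{-1/2}\|^2+\|\theta_V\|^2$ & $U^\top\theta_U=-V^\top\theta_V$\\
$\cM_{r}^{q_3}$ & $UY^\top$ & $(UO,YO)$ & $\|\theta_UW_1^{1/2}\|^2+\|\theta_YW_2^{1/2}\|^2$ & $U^\top\theta_U=0$\\
\bottomrule
\end{tabular}
\caption{The quotient geometries. The $r\times r$ matrices $O$ and $M$ are orthogonal and invertible, respectively.}\label{tab}
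\end{table}

The weights $W,W_1,W_2$ are $r\times r$ positive definite matrices that depend smoothly on $Z$. They are arbitrary apart from the invariance conditions assumed in \cite{LLZ24}: the action of $O$ sends each weight $W$ to $O^\top WO$, and the action of $M$ sends $(W_1,W_2)$ to $(M^{-1}W_1M^{-\top},M^\top W_2M)$. In the notation of that paper, our three pairs $(W_1,W_2)$ are $(V_B,W_B)$, $(W_{L,R},V_{L,R})$ and $(V_Y,W_Y)$.

\begin{lemma}\label{lm:setup}
Each row of Table \ref{tab} is an instance of Section \ref{sec:quotient}. That is, $\bar\ell$ is a surjective submersion whose fibers are the group orbits, $\cH_Z$ is a smooth complement of $\cV_Z$, and $\bar g$ induces a Riemannian metric on the quotient.
\end{lemma}

The proof is in Appendix \ref{app}. Propositions \ref{prop:psd} and \ref{prop:gen} below are matrix computations about the linear map $\cL=\mathrm{D}\bar\ell(Z)|_{\cH_Z}$ and do not rely on this lemma.

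\section{Geometric Connections in Fixed-rank PSD Matrix Optimization}\label{sec:psd}

We first carry out Steps 1 and 2 for problem \eqref{eq:psd}.

\begin{proposition}[Adjoints and Gap Coefficients, PSD Case]\label{prop:psd}
Let $\xi\in T_X\cM^e_{r+}$ and $\eta=\cL^*\xi$.
\begin{itemize}
\item On $\cM_{r+}^{q_1}$:
\begin{equation}\label{eq:psd1}
\eta=2\xi YW^{-1},\qquad \xi=\tfrac12\big(\eta WY^\dagger+(\eta WY^\dagger)^\top P_U^\perp\big),
\end{equation}
and \eqref{eq:gap} holds with $\alpha=2\sigma_r(YW^{-1}Y^\top)$ and $\beta=4\sigma_1(YW^{-1}Y^\top)$.
\item On $\cM_{r+}^{q_2}$:
\begin{equation}\label{eq:psd2}
\eta=\big(2DBW_1^{-1},\ W_2^{-1}SW_2^{-1}\big),\qquad
\xi=\Sym(\eta_UW_1B^{-1}U^\top)+UW_2\eta_BW_2U^\top,
\end{equation}
and \eqref{eq:gap} holds with $\alpha=2\sigma_r^2(BW_1^{-1/2})\wedge\sigma_r^2(W_2^{-1})$ and $\beta=2\sigma_1^2(BW_1^{-1/2})\vee\sigma_1^2(W_2^{-1})$.
\end{itemize}
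\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:psd}]
In each case we let $\eta$ be the displayed vector, verify \eqref{eq:adjoint}, recover $\xi$, and take norms.

\emph{On $\cM_{r+}^{q_1}$.} For every $\theta$ we have $\langle\xi,\theta Y^\top+Y\theta^\top\rangle=\langle2\xi Y,\theta\rangle=\bar g_Z(\eta,\theta)$. Since $YY^\dagger=P_U$, the formula for $\xi$ is the identity $\xi=\xi P_U+P_U\xi P_U^\perp$. By \eqref{eq:basic} and \eqref{eq:blocks},
\[
\|\eta\|_Z^2=4\|\xi YW^{-1/2}\|^2\in[2\alpha,\beta]\,\|\xi U\|^2,
\qquad
\|\xi U\|^2=\|S\|^2+\|D\|^2\in[\tfrac12,1]\,\|\xi\|^2 .
\]

\emph{On $\cM_{r+}^{q_2}$.} The vector $\eta$ is horizontal because $U^\top D=0$ and $S$ is symmetric. For horizontal $\theta$,
\[
\langle\xi,\theta_UBU^\top+U\theta_BU^\top+UB\theta_U^\top\rangle
=\langle2DB,\theta_U\rangle+\langle S,\theta_B\rangle=\bar g_Z(\eta,\theta).
\]
The formula for $\xi$ is the identity $\xi=2\Sym(DU^\top)+USU^\top$. For the bound, use \eqref{eq:basic} to compare
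\[
\|\eta\|_Z^2=4\|DBW_1^{-1/2}\|^2+\|W_2^{-1/2}SW_2^{-1/2}\|^2
\]
term by term with $\|\xi\|^2=2\|D\|^2+\|S\|^2$.
\end{proof}

\begin{theorem}[Landscape Connections of \eqref{eq:psd}]\label{th:psd}
Consider $\cM_{r+}^{q_1}$ or $\cM_{r+}^{q_2}$, any point $Z$ of its total space, and $X=\bar\ell(Z)$. The gradients $\xi=\grad f(X)$ and $\eta=\grad h([Z])$ determine each other by \eqref{eq:psd1} or \eqref{eq:psd2}, respectively. If $[Z]$ is an FOSP, then
\[
\Hess h([Z])[\theta,\theta]=\Hess f(X)[\cL\theta,\cL\theta],\qquad
\lambda_i(\Hess h([Z]))\in[\alpha,\beta]\,\lambda_i(\Hess f(X))
\]
for all $\theta\in\cH_Z$ and $1\le i\le pr-r(r-1)/2$, with $\alpha,\beta$ as in Proposition \ref{prop:psd}.
\end{theorem}

\begin{corollary}[Stationary Points of \eqref{eq:psd}]\label{cor:psd}
In either quotient geometry, each $X\in\cM_{r+}$ is represented by exactly one class $[Z]$. This class is an FOSP, an SOSP or a strict saddle if and only if $X$ is one in the embedded geometry.
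\end{corollary}

\begin{proof}[Proof of Theorem \ref{th:psd} and Corollary \ref{cor:psd}]
Lemma \ref{lm:setup} gives the unique class. Together with Proposition \ref{prop:psd} it verifies the hypotheses of Theorem \ref{th:general}, which gives the rest.
\end{proof}

\section{Geometric Connections in Fixed-rank General Matrix Optimization}\label{sec:gen}

We now take the same two steps for problem \eqref{eq:gen}.

\begin{proposition}[Adjoints and Gap Coefficients, General Case]\label{prop:gen}
Let $\xi\in T_X\cM^e_{r}$ and $\eta=\cL^*\xi$.
\begin{itemize}
\item On $\cM_r^{q_1}$:
\begin{equation}\label{eq:gen1}
\eta=\big(\xi RW_1^{-1},\ \xi^\top LW_2^{-1}\big),\qquad
\xi=\eta_LW_1R^\dagger+(\eta_RW_2L^\dagger)^\top P_V^\perp,
\end{equation}
and \eqref{eq:gap} holds with
\[
\alpha=\sigma_r(RW_1^{-1}R^\top)\wedge\sigma_r(LW_2^{-1}L^\top),\qquad
\beta=2\big(\sigma_1(RW_1^{-1}R^\top)\vee\sigma_1(LW_2^{-1}L^\top)\big).
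\]
\item On $\cM_r^{q_2}$: with $K=\Skew(S)$ and $\Omega=(KB+BK)/2$,
\begin{equation}\label{eq:gen2}
\begin{split}
\eta&=\big(D_1B+U\Omega,\ B\Sym(S)B,\ D_2B-V\Omega\big),\\
\xi&=U(B^{-1}\eta_BB^{-1}+K)V^\top+P_U^\perp\eta_UB^{-1}V^\top+UB^{-1}\eta_V^\top P_V^\perp .
\end{split}
\end{equation}
The matrix $K$ is recovered from $\eta$ as the unique solution of $KB+BK=2U^\top\eta_U$, and \eqref{eq:gap} holds with $\alpha=\sigma_r^2(X)$ and $\beta=2\sigma_1^2(X)$.
\item On $\cM_r^{q_3}$:
\begin{equation}\label{eq:gen3}
\eta=\big(P_U^\perp\xi YW_1^{-1},\ \xi^\top UW_2^{-1}\big),\qquad
\xi=\eta_UW_1Y^\dagger+UW_2\eta_Y^\top,
\end{equation}
and \eqref{eq:gap} holds with $\alpha=\sigma_r^2(YW_1^{-1/2})\wedge\sigma_r(W_2^{-1})$ and $\beta=\sigma_1^2(YW_1^{-1/2})\vee\sigma_1(W_2^{-1})$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:gen}]
Again let $\eta$ be the displayed vector.

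\emph{On $\cM_r^{q_1}$.} For every $\theta$ we have $\langle\xi,\theta_LR^\top+L\theta_R^\top\rangle=\langle\xi R,\theta_L\rangle+\langle\xi^\top L,\theta_R\rangle=\bar g_Z(\eta,\theta)$. Since $P_L=P_U$ and $P_R=P_V$, the formula for $\xi$ is the identity $\xi=\xi P_V+P_U\xi P_V^\perp$. By \eqref{eq:basic},
\[
\|\eta\|_Z^2=\|\xi RW_1^{-1/2}\|^2+\|\xi^\top LW_2^{-1/2}\|^2
\in[\alpha,\beta/2]\,\big(\|\xi V\|^2+\|\xi^\top U\|^2\big).
\]
By \eqref{eq:blocks}, the last sum is $\|\xi\|^2+\|S\|^2\in[1,2]\,\|\xi\|^2$.

\emph{On $\cM_r^{q_2}$.} The matrix $\Omega=\Skew(KB)$ is skew-symmetric, so $\eta$ is horizontal. For horizontal $\theta$, let $A$ be the skew-symmetric matrix $U^\top\theta_U=-V^\top\theta_V$. By \eqref{eq:blocks},
\begin{align*}
\langle\xi,\cL\theta\rangle
&=\langle\xi VB,\theta_U\rangle+\langle S,\theta_B\rangle+\langle\xi^\top UB,\theta_V\rangle\\
&=\langle D_1B,\theta_U\rangle+\langle\Sym(S),\theta_B\rangle+\langle D_2B,\theta_V\rangle+\langle(S-S^\top)B,A\rangle .
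\end{align*}
The last term is $2\langle\Omega,A\rangle=\langle U\Omega,\theta_U\rangle-\langle V\Omega,\theta_V\rangle$, so the sum is $\bar g_Z(\eta,\theta)$.

The eigenvalues of $B$ are $\sigma_i=\sigma_i(X)$. In an orthonormal eigenbasis of $B$ we have $\Omega_{ij}=\frac12(\sigma_i+\sigma_j)K_{ij}$. Thus $\Omega=U^\top\eta_U$ determines $K$, and $\|\Omega\|^2\in[\sigma_r^2,\sigma_1^2]\,\|K\|^2$. The formula for $\xi$ is the first identity in \eqref{eq:blocks}. Using \eqref{eq:basic} and $\|S\|^2=\|\Sym(S)\|^2+\|K\|^2$, we get
\[
\|\eta\|_Z^2=\|D_1B\|^2+\|D_2B\|^2+\|B^{1/2}\Sym(S)B^{1/2}\|^2+2\|\Omega\|^2
\in[\sigma_r^2,\sigma_1^2]\,\big(\|\xi\|^2+\|K\|^2\big),
\]
and $\|\xi\|^2+\|K\|^2\in[1,2]\,\|\xi\|^2$.

\emph{On $\cM_r^{q_3}$.} The vector $\eta$ is horizontal, and for horizontal $\theta$,
\[
\langle\xi,\theta_UY^\top+U\theta_Y^\top\rangle
=\langle P_U^\perp\xi Y,\theta_U\rangle+\langle\xi^\top U,\theta_Y\rangle=\bar g_Z(\eta,\theta).
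\]
Since $P_Y=P_V$, the formula for $\xi$ is the identity $\xi=P_U^\perp\xi P_V+P_U\xi$. For the bound, use \eqref{eq:basic} to compare
\[
\|\eta\|_Z^2=\|P_U^\perp\xi YW_1^{-1/2}\|^2+\|\xi^\top UW_2^{-1/2}\|^2
\]
term by term with $\|\xi\|^2=\|P_U^\perp\xi P_V\|^2+\|\xi^\top U\|^2$.
\end{proof}

\begin{theorem}[Landscape Connections of \eqref{eq:gen}]\label{th:gen}
Consider $\cM_r^{q_1}$, $\cM_r^{q_2}$ or $\cM_r^{q_3}$, any point $Z$ of its total space, and $X=\bar\ell(Z)$. The gradients $\xi=\grad f(X)$ and $\eta=\grad h([Z])$ determine each other by \eqref{eq:gen1}, \eqref{eq:gen2} or \eqref{eq:gen3}, respectively. If $[Z]$ is an FOSP, then
\[
\Hess h([Z])[\theta,\theta]=\Hess f(X)[\cL\theta,\cL\theta],\qquad
\lambda_i(\Hess h([Z]))\in[\alpha,\beta]\,\lambda_i(\Hess f(X))
\]
for all $\theta\in\cH_Z$ and $1\le i\le(p_1+p_2-r)r$, with $\alpha,\beta$ as in Proposition \ref{prop:gen}.
\end{theorem}

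\begin{corollary}[Stationary Points of \eqref{eq:gen}]\label{cor:gen}
In each of the three quotient geometries, each $X\in\cM_r$ is represented by exactly one class $[Z]$. This class is an FOSP, an SOSP or a strict saddle if and only if $X$ is one in the embedded geometry.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{th:gen} and Corollary \ref{cor:gen}]
Combine Lemma \ref{lm:setup}, Proposition \ref{prop:gen} and Theorem \ref{th:general}.
\end{proof}

\begin{remark}[Agreement With the Original Statements]
Some coefficients are written in \cite{LLZ24} with $U^\top Y$, $U^\top L$ and $V^\top R$ in place of $Y$, $L$ and $R$. This does not change $\sigma_1,\dots,\sigma_r$. Theorem 5 there takes the supremum of $\alpha$ and the infimum of $\beta$ over all factorizations $X=LR^\top$. These equal our $\alpha$ and $\beta$, because the action of $M$ leaves $RW_1^{-1}R^\top$ and $LW_2^{-1}L^\top$ unchanged. The middle component of $\eta$ in \eqref{eq:gen2} agrees with Proposition 4 there; its last factor $B$ is missing, by a misprint, from the statement of Theorem 6.
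\end{remark}

\begin{remark}[Hessians Evaluated in the Total Space]
We have used the Hessian of the quotient metric. In \cite{LLZ24} its quadratic form is evaluated as $\bar g_Z(\bar\nabla_\theta G,\theta)$, where $G$ is the lifted gradient field and $\bar\nabla$ is the connection of $\bar g$. The two agree at an FOSP, whether or not $\cH_Z\perp\cV_Z$. To see this, let $c$ be an integral curve of a horizontal vector field, with $c(0)=Z$ and $c'(0)=\theta$. Then $(f\circ\bar\ell\circ c)'=\bar g(G,c')$. Since $G(Z)=0$, the second derivative at $0$ is $\bar g_Z(\bar\nabla_\theta G,\theta)$. By \eqref{eq:curve} it is also $\Hess h([Z])[\theta,\theta]$.
\end{remark}

\begin{remark}[Best Coefficients and Gradient Flows]\label{rem:flow}
The reduction to \eqref{eq:gap} loses nothing. For $f=\frac12\|\cdot-X\|^2$, formula \eqref{eq:curve} gives $\Hess f(X)=I$, so $\Hess h([Z])=\cL^*\cL$. Hence the sandwich inequalities hold for every $f$ stationary at $X$ if and only if \eqref{eq:gap} holds.

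Also, by Theorem \ref{th:general}(a), $\ell$ maps the quotient gradient flow to $\dot X=-\cL\cL^*\grad f(X)$. So the two flows have the same velocity at $X$ for every $f$ exactly when $\cL\cL^*=I$, that is, exactly when the Hessian spectra agree for every $f$ stationary at $X$. This explains the two cases of identical flows found in \cite{LLZ24}: $\cM_{r+}^{q_2}$ with $(W_1,W_2)=(2B^2,I)$, and $\cM_r^{q_3}$ with $(W_1,W_2)=(Y^\top Y,I)$. Both have $\alpha=\beta=1$.
\end{remark}

\section{Conclusion and Discussions}\label{sec:conclusion}

The gradient relations, the sandwich inequalities and the correspondence of stationary points in \cite{LLZ24} all follow from the formula for $\cL^*$ and the norm of that formula. Theorem \ref{th:general} does not use the rank constraint, so any other quotient description of an embedded manifold can be treated once its gradient is known. Like the original theorem, it compares Hessians only at FOSPs. At other points the term dropped in \eqref{eq:curve} returns, and a comparison must involve the two connections.

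\appendix
\section{Proof of Lemma \ref{lm:setup}}\label{app}

\emph{Fibers.} The singular value decomposition, or the eigendecomposition in the PSD case, shows that $\bar\ell$ is onto. It is constant on orbits by inspection. Conversely, suppose $LR^\top=L'R'^\top$ with all factors of full column rank. Then $L$ and $L'$ have the same column space, so $L'=LM$ with $M$ invertible, and hence $R'=RM^{-\top}$. The other factorizations are special cases. For $YY^\top$ we get $M=M^{-\top}$, so $M$ is orthogonal. If $L$ and $L'$ have orthonormal columns, then again $M=O$ is orthogonal, which settles $UY^\top$. For $UBV^\top$, including the case $V=U$, we get $U'=UO$ and $V'B'=VBO$. Thus $B'^2=O^\top B^2O$, so $B'=O^\top BO$ and $V'=VO$.

\emph{Horizontal spaces.} By Propositions \ref{prop:psd} and \ref{prop:gen}, $\cL^*$ is injective. So $\cL$ is onto and $\bar\ell$ is a submersion. In particular $\dim\cV_Z^\perp=d$. The other three horizontal spaces, in the order of Table \ref{tab}, have dimensions
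\[
(p-r)r+\tfrac{r(r+1)}2,\qquad
(p_1-r)r+(p_2-r)r+\tfrac{r(r-1)}2+\tfrac{r(r+1)}2,\qquad
(p_1-r)r+p_2r ,
\]
and each equals the corresponding $d$. Hence $\cL$ is bijective, that is, $\cH_Z$ is a complement of $\cV_Z$. It varies smoothly, since it has constant dimension and is defined by smoothly varying linear equations.

\emph{Metric.} A group element acts on the factors by a linear map $a$ with $\bar\ell\circ a=\bar\ell$. The conditions on the weights make $a$ an isometry of $\bar g$. It preserves the vertical spaces, and therefore their orthogonal complements. It also preserves the other three horizontal spaces, because it conjugates $U^\top\theta_U$ and $V^\top\theta_V$ by $O$. So $a$ sends the lift of a tangent vector at $Z$ to its lift at $aZ$, and inner products of lifts do not depend on the representative. Evaluating them along a local section of $\bar\ell$ shows that the resulting metric is smooth. \qed

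\end{document}
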